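\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\bbR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of the score formula and strong monotonicity for the extended max Russell graph measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended max Russell graph measure scores an input--output vector, possibly with zero entries, by a closest efficient target.
Hori and Sekitani studied it for production trade-off polyhedra whose strongly and weakly efficient frontiers coincide and are nonempty.
They proved that, on non-negative vectors with nonzero output, the measure is well-defined, satisfies indication and strong monotonicity, and is determined by at most one linear program per input and output.
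We give a short proof of all these statements together.
A change of variables makes the objective linear while preserving convexity.
A single one-coordinate target then gives existence, the score formula, and strong monotonicity, with no use of facets or duality.
Under the same frontier assumption, the proof applies to every closed convex set with free disposability.
When the strongly efficient frontier of such a set is nonempty, it also gives a necessary and sufficient condition for the formula.
\end{abstract}

\section{Introduction}
In data envelopment analysis (DEA)~\cite{BCC,CCR}, a decision making unit is compared with the efficient frontier of a production possibility set (PPS), and receives a score and a target.
Following F\"are and Lovell~\cite{FL}, scores are judged by axioms, two of which concern us here:
\begin{itemize}
\item indication (the efficient vectors, and no others, have score one);
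\item strong monotonicity (using less of an input, or producing more of an output, raises the score).
\end{itemize}
The Russell graph measure (RGM)~\cite{FGL} averages the factors by which the individual inputs and outputs can be improved.
Levkoff et al.~\cite{LRS} showed that it can violate both axioms when some outputs are zero.

Hori and Sekitani~\cite{HS} resolved this boundary problem by maximizing the RGM objective over the strongly efficient frontier of a PPS with production trade-offs~\cite{Pod}.
They assume that the strongly and weakly efficient frontiers of the underlying polyhedron coincide and are nonempty.
Their main result is that the resulting measure satisfies both axioms and can be evaluated by improving one coordinate at a time~\cite[Theorems~4.2 and~4.3]{HS}.

The purpose of this paper is to prove that result more simply, together with the existence and positivity statements that accompany it~\cite[Lemma~4.1 and Theorem~4.1]{HS}.
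We begin with the largest rate $\delta$ at which every coordinate can be improved on its own.
One of these improvements is efficient, since $\delta$ is maximal.
No improvement of total rate below $\delta$ is efficient, by convexity.
A better vector cannot undergo the same improvement, since the result would dominate an efficient point.
These three observations make up the proof.

Among related studies, the closest is that of Sekitani and Zhao~\cite{SZ}, who introduced the max RGM and obtained the formula and strong monotonicity for positive data on an extended facet PPS.
Similar formulas for slacks-based measures appear in~\cite{HS24}.
The principle that a least $\ell_1$-distance to the weakly efficient frontier is attained along a coordinate axis goes back to Briec~\cite{Briec}, and the convex hull of the one-coordinate improvements is already used in~\cite{HS}.
Introducing variables for the reciprocal output factors is familiar from conic reformulations of the ordinary RGM~\cite{HT,SS}.
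Our contribution is to combine these ideas so that the supporting machinery becomes unnecessary, and to read strong monotonicity directly from the one-coordinate target.
No result of these papers is used in our proofs.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:model} recalls the model and reviews the existing proofs.
Section~\ref{sec:proof} contains the entire new proof.
Section~\ref{sec:assumption} determines how far the frontier assumption can be weakened, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
There are $m$ inputs and $s$ outputs, and $N:=m+s$.
We write $\bm z=(\bm x,\bm y)\in\bbR^N$ for an input--output vector, $\bm e_k$ for the $k$th unit vector, and $\otimes$ for the componentwise product.
Let $I^+(\bm x):=\{i\mid x_i>0\}$, and define $I^+(\bm y)$ likewise.
A vector $\bm z'=(\bm x',\bm y')$ \emph{dominates} $\bm z$ if $\bm x'\le\bm x$, $\bm y'\ge\bm y$, and $\bm z'\ne\bm z$.
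It \emph{strictly dominates} $\bm z$ if all $N$ inequalities are strict.
The strongly efficient frontier $\partial^s(S)$ of a set $S$ consists of the points of $S$ that no point of $S$ dominates.
The weakly efficient frontier $\partial^w(S)$ is defined in the same way with strict dominance.

Throughout, $P\subseteq\bbR^N$ is a closed convex set with \emph{free disposability}: every vector dominated by a point of $P$ belongs to $P$.
The PPS is
\[
T:=\{(\bm x,\bm y)\in P\mid \bm x\ge\bm 0,\ \bm y\ge\bm 0,\ \bm y\neq\bm 0\}.
\]
The setting of~\cite{HS} is the special case
\begin{equation}\label{eq:tradeoff}
P=\operatorname{conv}\{\bm z_1,\dots,\bm z_n\}+\operatorname{cone}\{\bm r_1,\dots,\bm r_K\}+\bigl(\bbR^m_+\times(-\bbR^s_+)\bigr),
\end{equation}
with observations $\bm z_j$ and trade-off directions $\bm r_t$.
This set is a polyhedron, hence closed and convex, and the last summand gives free disposability.

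For a function $F\colon T\to[0,1]$, the two axioms read as follows.
\begin{description}
\item[Indication (I):] $F(\bm z)=1$ if and only if $\bm z\in\partial^s(T)$.
\item[Strong monotonicity (SM):] $F(\bm z')>F(\bm z)$ whenever $\bm z'\in T$ dominates $\bm z\in T$.
\end{description}

\section{Max Russell Graph Measure DEA Model}\label{sec:model}
For $\bm z=(\bm x,\bm y)\in T$, the extended max RGM $\hat F(\bm z)$ is the optimal value of
\begin{equation}\label{eq:max}
\max\left\{\frac1N\left(\sum_{i=1}^m\theta_i+\sum_{r=1}^s\frac1{\phi_r}\right)\ \middle|\
\begin{array}{l}
(\bm\theta\otimes\bm x,\bm\phi\otimes\bm y)\in\partial^s(T),\\
\bm 0\le\bm\theta\le\bm 1,\ \bm\phi\ge\bm 1
\end{array}\right\}.
\end{equation}
It is to be expressed through the one-coordinate problems
\begin{align}
\theta^*&:=\max_{i\in I^+(\bm x)}\ \min\{\theta_i\mid(\bm\theta\otimes\bm x,\bm y)\in T,\ \theta_q=1\ (q\ne i)\},\label{eq:theta}\\
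\phi^*&:=\min_{r\in I^+(\bm y)}\ \max\{\phi_r\mid(\bm x,\bm\phi\otimes\bm y)\in T,\ \phi_q=1\ (q\ne r)\},\label{eq:phi}
\end{align}
where $\theta^*:=0$ if $\bm x=\bm 0$.
For the polyhedron~\eqref{eq:tradeoff}, these amount to at most $N$ linear programs (LPs).

The proof in~\cite{HS} first shows that the facet normals of $P$ are positive (Lemma~2.1) and describes the frontiers of $T$ by LP duality (Lemma~2.2).
It then obtains an optimal solution by compactness (Lemma~4.1), and (SM) by locating the point where a segment crosses a facet (Theorem~4.2).
The formula requires a further argument (Theorem~4.3).
There, the zero coordinates are deleted, frontier points are rescaled onto a simplex, a quasi-convex function is maximized over that simplex, and vertices with non-positive input factors are discarded.
For positive data, Sekitani and Zhao~\cite[Section~4]{SZ} first evaluate an auxiliary measure on the weakly efficient frontier and then identify it with the max RGM.

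The proof below exhibits one optimal solution directly and derives everything else from it.
It never takes an input below zero in constructing a target, and it treats all coordinates, zero or not, together.

\section{Score Formula and Strong Monotonicity}\label{sec:proof}
We use the improvement rates $d_i:=1-\theta_i$ and $d_{m+r}:=1-1/\phi_r$ as variables.
They range over $D:=[0,1]^m\times[0,1)^s$.
For $\bm z\in T$ and $\bm d\in D$, put $|\bm d|:=d_1+\dots+d_N$ and
\[
\bm z[\bm d]:=\left((1-d_1)x_1,\dots,(1-d_m)x_m,\ \frac{y_1}{1-d_{m+1}},\dots,\frac{y_s}{1-d_N}\right).
\]
This vector is non-negative and has nonzero output, so it lies in $T$ exactly when it lies in $P$.
Problem~\eqref{eq:max} becomes
\begin{equation}\label{eq:linear}
\max\{\,1-|\bm d|/N\mid \bm d\in D,\ \bm z[\bm d]\in\partial^s(T)\,\}.
\end{equation}

The following lemma restates~\eqref{eq:theta} and~\eqref{eq:phi} in these variables.

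\begin{lemma}\label{lem:delta}
Assume that $\partial^s(P)\ne\emptyset$, and let $\bm z\in T$.
Then $\theta^*$ and $\phi^*$ exist, the number $\delta(\bm z):=1-\max\{\theta^*,1/\phi^*\}$ lies in $[0,1)$, and for every $a\in[0,1)$,
\begin{equation}\label{eq:delta}
a\le\delta(\bm z)\iff \bm z[a\bm e_k]\in T\ \text{ for all }k=1,\dots,N.
\end{equation}
\end{lemma}
\begin{proof}
By closedness and free disposability, the feasible values of $\theta_i$ in~\eqref{eq:theta} form a closed half-line starting in $[0,1]$, and the feasible values $\phi_r\ge1$ in~\eqref{eq:phi} form a closed interval starting at $1$.
If this interval were unbounded, then for every $\bm w\in P$ we would have
\[
\bm w+\bm e_{m+r}=\lim_{\epsilon\downarrow0}\bigl((1-\epsilon)\bm w+\epsilon(\bm z+\bm e_{m+r}/\epsilon)\bigr)\in P,
\]
contrary to $\partial^s(P)\ne\emptyset$.
Thus $0\le\theta^*\le1\le\phi^*<\infty$.
Since $\bm z[a\bm e_k]=\bm z$ when $z_k=0$, each side of~\eqref{eq:delta} says that $1-a\ge\theta^*$ and $1/(1-a)\le\phi^*$.
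\end{proof}

For the polyhedron~\eqref{eq:tradeoff}, the next theorem contains Lemma~4.1 and Theorems~4.1--4.3 of~\cite{HS}.

\begin{theorem}\label{thm:main}
Let $P$ be a closed convex set with free disposability, and assume that $\partial^s(P)=\partial^w(P)\ne\emptyset$.
\begin{enumerate}[label={\rm(\alph*)}]
\item For every $\bm z\in T$, problem~\eqref{eq:max} has an optimal solution that changes at most one coordinate, and
\begin{equation}\label{eq:formula}
\hat F(\bm z)=\frac{m+s-1+\max\{\theta^*,1/\phi^*\}}{m+s}>1-\frac1{m+s}.
\end{equation}
\item Every optimal solution has $\bm\theta>\bm 0$, so positive inputs remain positive in the target.
\item $\hat F$ satisfies {\rm(I)} and {\rm(SM)} on $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\bm z\in T$ and write $\delta:=\delta(\bm z)$.

\smallskip\noindent\textbf{An efficient target:}
By~\eqref{eq:delta}, the $N$ points $\bm z[\delta\bm e_k]$ lie in $T$.
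They are not all interior to $P$, for otherwise the right side of~\eqref{eq:delta} would hold for some $a>\delta$.
A vector strictly dominated by a point of $P$ is interior to $P$ by free disposability.
Hence one of the $N$ points lies in $\partial^w(P)=\partial^s(P)$.
As $T\subseteq P$,
\begin{equation}\label{eq:target}
\bm z[\delta\bm e_{k^*}]\in\partial^s(T)\quad\text{for some }k^*.
\end{equation}

\noindent\textbf{Proof of (a) and (b):}
The inputs of $\bm z[\bm d]$ are affine in $\bm d$, and its outputs are convex in $\bm d$.
So for $\lambda\in[0,1]$, the vector $\bm z[\lambda\bm d+(1-\lambda)\bm d']$ has the same inputs as $\lambda\bm z[\bm d]+(1-\lambda)\bm z[\bm d']$ and no larger outputs.
By convexity and free disposability of $P$, the set $Q:=\{\bm d\in D\mid\bm z[\bm d]\in T\}$ is therefore convex.
It contains every $\delta\bm e_k$, and hence every $\bm d\ge\bm 0$ with $|\bm d|=\delta$.

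Let $\bm d\in D$ satisfy $|\bm d|<\delta$.
Choose $r$ with $y_r>0$, and increase $d_{m+r}$ until the sum of the rates is $\delta$.
This gives $\bm d'\in Q$ such that $\bm z[\bm d']$ dominates $\bm z[\bm d]$, so $\bm d$ is infeasible for~\eqref{eq:linear}.
By~\eqref{eq:target}, $\delta\bm e_{k^*}$ is therefore optimal, and
\[
\hat F(\bm z)=1-\delta(\bm z)/N .
\]
This is~\eqref{eq:formula}.
Every optimal $\bm d$ has $d_i\le|\bm d|=\delta<1$, which is (b).

\smallskip\noindent\textbf{Proof of (I):}
The optimal value of~\eqref{eq:linear} is $1$ exactly when $\bm d=\bm 0$ is feasible, that is, when $\bm z\in\partial^s(T)$.

\smallskip\noindent\textbf{Proof of (SM):}
Let $\bm z'\in T$ dominate $\bm z$.
Multiplying a coordinate by a positive number preserves dominance, so $\bm z'[\delta\bm e_{k^*}]$ dominates the efficient point~\eqref{eq:target} and thus lies outside $T$.
By~\eqref{eq:delta} for $\bm z'$, we have $\delta(\bm z')<\delta$.
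Hence $\hat F(\bm z')>\hat F(\bm z)$.
\end{proof}

\section{Weakening the Frontier Assumption}\label{sec:assumption}
The equality $\partial^s(P)=\partial^w(P)$ was used only to obtain~\eqref{eq:target}.
This leads to the exact condition for the formula: a vector must be efficient as soon as one of its positive coordinates cannot be improved on its own.

\begin{theorem}\label{thm:iff}
Let $P$ be a closed convex set with free disposability, and assume that $\partial^s(P)\neq\emptyset$.
Then the following are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item every $\bm z\in T$ with $\delta(\bm z)=0$ belongs to $\partial^s(T)$;
\item for every $\bm z\in T$, the maximum in~\eqref{eq:max} is attained and is given by~\eqref{eq:formula}.
\end{enumerate}
Either condition implies all the conclusions of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Assume (ii).
If $\delta(\bm z)=0$, then~\eqref{eq:linear} attains the value $1$, so $\bm d=\bm 0$ is feasible.
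This gives (i).

Assume (i), let $\bm z\in T$, and write $\delta:=\delta(\bm z)$.
There is an index $k$ such that $\bm z[a\bm e_k]\notin T$ for all $a\in(\delta,1)$.
Otherwise each $k$ would admit a feasible rate $a_k>\delta$, and by free disposability $a=\min_k a_k$ would contradict~\eqref{eq:delta}.
Put $\bm w:=\bm z[\delta\bm e_k]\in T$.
For every $a\in(0,1)$,
\[
\bm w[a\bm e_k]=\bm z\bigl[(\delta+(1-\delta)a)\bm e_k\bigr]\notin T.
\]
Thus $\delta(\bm w)=0$, and (i) yields~\eqref{eq:target}.
The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{An Illustrative Example}\label{sec:example}
Consider the Cobb--Douglas technology
\[
P=\{(x_1,x_2,y)\mid x_1\ge0,\ x_2\ge0,\ y\le\sqrt{x_1x_2}\,\}.
\]
It is closed and convex, has free disposability, and satisfies $(1,1,1)\in\partial^s(P)$.
It is not a polyhedron, and it violates the frontier assumption because $(0,1,0)\in\partial^w(P)\setminus\partial^s(P)$.

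For $\bm z\in T$, all coordinates are positive, and $q:=y/\sqrt{x_1x_2}$ lies in $(0,1]$.
We have $\theta^*=q^2$ and $1/\phi^*=q$, so $\delta(\bm z)=1-q$.
Points of $T$ with $q=1$ are strongly efficient, and hence condition (i) of Theorem~\ref{thm:iff} holds.
Therefore
\[
\hat F(x_1,x_2,y)=\frac13\left(2+\frac{y}{\sqrt{x_1x_2}}\right),
\]
with target $(x_1,x_2,\sqrt{x_1x_2})$.
In particular, condition (i) is strictly weaker than the frontier assumption.

\section{Conclusions}\label{sec:conclusion}
Under the assumption $\partial^s(P)=\partial^w(P)\ne\emptyset$, the existence, positivity, indication, strong monotonicity, and score formula results of Hori and Sekitani all follow from the target~\eqref{eq:target} and the convexity of the set of feasible improvement rates.
Apart from that assumption, the proof needs only closedness, convexity, and free disposability.
The polyhedral structure of the trade-off technology serves solely to make the one-coordinate problems LPs.

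\end{document}
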